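\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}

\begin{document}
\title{General Fair Empirical Risk Minimization Without Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General fair empirical risk minimization (G-FERM) equalizes mean predictions over a grid of $K$ outcome bins and $Q$ sensitive groups. Its theory relaxes this constraint by a statistical slack, while its main experiments impose it exactly on the training sample. We determine the behaviour of the kernel estimator without slack, for the square loss. It is inconsistent for kernels of finite rank, even on data where every model is fair. It is consistent for universal kernels and atomless features, with no constraint qualification. For a class that includes Sobolev kernels and the Gaussian kernel on a sphere, we prove that its worst-case excess risk and unfairness have order $KQ/N+N/n$ and $\sqrt{N/n}$, where $n$ is the sample size and $N$ is the effective dimension. Hence the best rate for both with a regularization parameter fixed in advance is $(KQ/n)^{1/3}$, whatever the smoothness of the kernel. Finally, a validation rule that looks only at fairness attains excess risk $\sqrt{KQ/n}$, which no other validation rule can improve, and unfairness of nearly the same order.
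\end{abstract}

\section{Introduction}
Oneto, Donini and Pontil~\cite{odp} extended fair empirical risk minimization~\cite{donini} to real-valued outcomes and sensitive attributes. They cut the outcome into $K$ bins and the attribute into $Q$ groups, which gives $M=KQ$ cells. Their kernel estimator minimizes a regularized empirical risk subject to a bound $\hat\epsilon$ on the differences between cell means within each outcome bin. Their consistency theorem needs $\hat\epsilon$ to exceed the intended tolerance $\epsilon$ by a positive slack. Their main experiments use $\hat\epsilon=0$, which the theorem does not cover. We ask what this second estimator learns, and how the answer depends on the grid.

The question is not settled by letting a small error term vanish. Suppose that the sensitive attribute is independent of everything else, so that every model is fair. The $K(Q-1)$ empirical constraints are then pure sampling noise. This noise shrinks as the sample grows, but a homogeneous linear equation is unchanged by rescaling. The learner therefore loses $K(Q-1)$ random directions at every sample size. A rich model can make up for the loss by adding a rough component. The same freedom allows it to hide a real disparity from the training sample. We quantify both effects.

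{\bf Contributions.}
First, we prove risk and fairness bounds for G-FERM without slack that make no assumption on the rank or conditioning of the constraints (Theorem~\ref{th:upper}). They imply consistency for universal kernels. In contrast, no sequence of models of bounded norm, or from a fixed finite-dimensional space, can be both exactly fair on the sample and consistent on all distributions (Proposition~\ref{pr:rough}).

Second, we prove matching lower bounds for regular kernels (Theorems~\ref{th:risk} and~\ref{th:fair}). Let $N$ be the effective dimension at the chosen regularization parameter. For $M\lesssim N\lesssim n/\log^2n$, the worst cases are
\[
\text{excess risk}\asymp\frac MN+\frac Nn,\qquad\quad\text{unfairness}\asymp\sqrt{\frac Nn}.
\]
The term $M/N$ takes the place of the usual bias, and it is larger for smoother kernels. With the Gaussian kernel on a sphere and polynomially small regularization, the risk converges only logarithmically.

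Third, we solve the tuning problem. A parameter fixed in advance gives the joint rate $(M/n)^{1/3}$ and no better (Corollary~\ref{co:cube}). Decreasing the parameter until a held-out fairness check fails gives the optimal excess risk $\sqrt{M/n}$, with unfairness of the same order up to a logarithm (Theorem~\ref{th:val}).

{\bf Paper Organization.}
Section~\ref{s:rel} reviews earlier work. Section~\ref{s:up} defines the estimator and proves the upper bounds, and Section~\ref{s:low} proves the lower bounds. Section~\ref{s:tune} treats the choice of the regularization parameter. Section~\ref{s:end} lists what remains open.

\section{Related works}\label{s:rel}
Guarantees for fair empirical risk minimization usually follow one argument~\cite{woodworth,agarwal,donini,odp}. The empirical constraint is relaxed until the best fair model satisfies it, and then uniform convergence is applied. On a fixed ball of a kernel space with balanced cells, the theorem of~\cite{odp} gives errors of order $\sqrt{M/n}$ in this way, up to a logarithm. Without slack the best fair model is typically infeasible, and the argument does not start. Exact empirical constraints are nevertheless common, since they reduce to a projection; see~\cite{calders,donini,fitz,wei}. The experiments of~\cite{donini,odp} also use fairness when validating hyperparameters. Our rule in Section~\ref{s:tune} is different from theirs, but it shows that such validation can change the rate.

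Lew, Bonalli and Pavone~\cite{lew} observed that sample average approximation can be inconsistent under equality constraints, and restored consistency by relaxing them. The qualitative failure in finite dimension is thus known. Duality bounds for learning with inequality constraints are given in~\cite{chamon}. The closest positive result is that of Barthakur and Chamon~\cite{bc}, who treat equality constraints and non-convex losses. They bound the error in the optimal value, assuming that the attainable constraint values contain a ball around the origin. Their bound grows with the Lagrange multipliers. This assumption fails when a constraint is redundant, and the multipliers can be arbitrarily large when it is nearly redundant. For the kernel problem we remove both restrictions, bound the risk and unfairness of the returned model, and prove that the bounds are sharp. We know of no earlier rates for unrelaxed equality constraints in this degenerate setting.

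Several of our tools are borrowed. Effective dimension and leverage are standard in kernel ridge regression~\cite{cdv,bach}. Controlling the distance from one random column to the span of the others is a standard step in random matrix theory~\cite{tv}. The weakly unfair distributions of Section~\ref{s:low} are modelled on weak instruments~\cite{ss}. Proposition~\ref{pr:rough} is similar in spirit to the law of robustness~\cite{bs}, and our validation rule is a variant of the discrepancy principle~\cite{morozov}.

\section{Learning with Exact Fairness Constraints}\label{s:up}
We fix notation in Sections~\ref{s:set} and~\ref{s:dim}. Section~\ref{s:rep} shows that a fair model can be made feasible on the sample by a small correction, and Section~\ref{s:stat} derives the guarantees.

\subsection{Setting}\label{s:set}
We observe $n$ independent copies of $(z,s,y)$, where $|y|\le1$ and the input $z$ may or may not contain the sensitive attribute $s$. The law of $z$ is $\nu$, the norm of $L^2(\nu)$ is $\|\cdot\|$, and $\hat\E$ denotes the sample average. We set $L(f)=\E(y-f(z))^2$ and $\hat L(f)=\hat\E(y-f(z))^2$.

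Let $K,Q\ge2$. The \emph{cell label} $J$ of a point is the pair $j=(k,q)$ formed by its outcome bin and its group. Cell $j$ contains $n_j$ sample points. We assume that
\begin{equation}\label{eq:aB}
\Pp(J=j)\ge\frac1{aM},\qquad \Pp(J=j\mid z)\le B\,\Pp(J=j)\qquad\text{for all }j.
\end{equation}
The second condition always holds with $B=aM$. It implies $\E[f(z)^2\mid J=j]\le B\|f\|^2$.

Let $\theta_j(f)=\E[f(z)\mid J=j]$, and let $\hat\theta_j(f)$ be the sample mean of $f$ in cell $j$ (zero if the cell is empty). For $\alpha\in\R^M$ define the seminorm
\[
[\alpha]=\frac1{KQ^2}\sum_{k=1}^K\sum_{p,q=1}^Q|\alpha_{k,p}-\alpha_{k,q}|\ \le\ \frac2M\sum_j|\alpha_j|.
\]
The \emph{unfairness} of $f$ is $\Phi(f)=[\theta(f)]$, with empirical version $\hat\Phi(f)=[\hat\theta(f)]$. This is the quantity constrained by the kernel estimator of~\cite{odp}, normalized as in their definition of general fairness. Note that
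\[
|\hat\Phi(f)-\Phi(f)|\le\Delta(f):=\frac2M\sum_j|\hat\theta_j(f)-\theta_j(f)|.
\]

Let $\Hh$ be a separable reproducing kernel Hilbert space whose kernel satisfies $\kappa(z,z)\le1$. For $\epsilon\ge0$ and $\lambda>0$, \emph{G-FERM without slack} returns
\begin{equation}\label{eq:est}
\hat f_\lambda=\operatorname*{argmin}_{f\in\Hh}\big\{\hat L(f)+\lambda\|f\|_\Hh^2:\ \hat\Phi(f)\le\epsilon\big\}.
\end{equation}
The main case is $\epsilon=0$. We compare $\hat f_\lambda$ with an arbitrary fixed model $f^*$ such that $\Phi(f^*)\le\epsilon$ and $\|f^*\|_\Hh\le R$, where $R\ge1$.

Throughout, $\delta\in(0,1)$ is a failure probability, which we split among a bounded number of events without comment. Positive constants $c,C$ may depend on $a,R,\delta$. They may also depend on the parameters $b,\gamma$ below when the kernel is regular, and on the function $\eta$ of Section~\ref{s:low} in the lower bounds. They never depend on $n,K,Q,B,\lambda$ or $\epsilon$.

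\subsection{Effective Dimension}\label{s:dim}
Equip $\Hh$ with the equivalent Hilbert norm $\|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_\Hh^2$, and let $\psi(z)$ represent evaluation, so that $f(z)=\langle f,\psi(z)\rangle_\lambda$. The leverage of $z$ is
\[
N_\lambda(z)=\|\psi(z)\|_\lambda^2=\sup_{f\ne0}f(z)^2/\|f\|_\lambda^2\ \le\ 1/\lambda .
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\E[\kappa_z\otimes\kappa_z]$, where $\kappa_z=\kappa(z,\cdot)$. We use
\[
N(\lambda)=\E N_\lambda(z)=\sum_l\frac{\sigma_l}{\sigma_l+\lambda},\qquad
N^-(\lambda)=\min_j\E[N_\lambda(z)\mid J=j],\qquad N^+(\lambda)=\sup_zN_\lambda(z).
\]
The first is the effective dimension, and $N^-\le N\le N^+\le 1/\lambda$. We call $\lambda$ \emph{admissible} if
\begin{equation}\label{eq:adm}
N^-(\lambda)\ge C_0BM\qquad\text{and}\qquad N^+(\lambda)\le n/(C_0\log^2n),
\end{equation}
where $C_0$ is a sufficiently large constant. Enlarging $C_0$ does not affect the other constants in this section.

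\begin{definition}\label{de:reg}
The pair $(\kappa,\nu)$ is \emph{regular} if $N(\lambda)\to\infty$ as $\lambda\to0$ and there are $b\ge1$ and $\gamma\in(0,1)$ such that, for all $z$ and all $\lambda,t\in(0,1]$,
\[
N(\lambda)/b\le N_\lambda(z)\le bN(\lambda),\qquad N(t\lambda)\le b\,t^{-\gamma}N(\lambda).
\]
In this case we set $N_{\min}=bC_0BM$, $N_{\max}=n/(bC_0\log^2n)$ and $I=\{\lambda:N_{\min}\le N(\lambda)\le N_{\max}\}$. Every $\lambda\in I$ is admissible.
\end{definition}

\begin{remark}\label{re:ex}
Let $\nu$ have a density bounded above and below. The Sobolev space of order $m>d/2$ on $[0,1]^d$ is regular, with $N_\lambda(z)\asymp\lambda^{-d/(2m)}$. The upper bound is the Gagliardo--Nirenberg inequality, and a bump of width $\lambda^{1/(2m)}$ gives the lower bound.

The Gaussian kernel on the sphere $\mathbb S^d$ is also regular. For the uniform law, the leverage is constant by symmetry, and a change of density alters it by a bounded factor. The eigenvalue of degree $l$ is $e^{-l\log l+O(l)}$~\cite{minh}, with multiplicity of order $l^{d-1}$. Hence $N(\lambda)\asymp(\log(1/\lambda)/\log\log(1/\lambda))^d$ for small $\lambda$.
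\end{remark}

\subsection{Repairing a Model on the Sample}\label{s:rep}
We use Talagrand's inequality in the following form, which follows from~\cite{kr}. Let $Z=\sup_t|\sum_i X_{i,t}|$, where the processes $X_i$ are independent, centred and bounded by $U$, and let $\sigma^2\geq\sup_t\sum_i\E X_{i,t}^2$. For every $u>0$,
\begin{equation}\label{eq:tal}
\Pp\Big(|Z-\E Z|>\tfrac12\E Z+C(\sigma\sqrt u+Uu)\Big)\le2e^{-u}.
\end{equation}
Integration gives $(\E Z^2)^{1/2}\le\frac32\E Z+C(\sigma+U)$.

Call the labels \emph{balanced} if $n_j\ge n/(2aM)$ for all $j$. When $n\ge CM\log n$, and in particular when an admissible $\lambda$ exists, this fails with probability at most $1/n$. Given the labels, the inputs are independent and each follows the law of its cell.

Fix $f^\circ$ with $\|f^\circ\|_\Hh\le R$, and put
\[
\xi(g)=(\hat\E-\E)[(y-f^\circ(z))g(z)],\qquad \Delta_\lambda=\sup_{\|g\|_\lambda\le1}\Delta(g).
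\]

\begin{lemma}\label{le:dev}
Given balanced labels, for every fixed $f$ and every $\lambda>0$,
\begin{equation}\label{eq:mean}
\E\Delta(f)\le C\|f\|\sqrt{M/n},\qquad \E\Delta_\lambda\le C\sqrt{(M+N(\lambda))/n}.
\end{equation}
If $\lambda$ is admissible then, outside an event of probability $C/N^++C/n$, all $g\in\Hh$ satisfy
\begin{equation}\label{eq:good}
\Delta(g)+|\xi(g)|\le C\sqrt{N^+/n}\,\|g\|_\lambda,\qquad \big|\hat\E g^2-\|g\|^2\big|\le\tfrac14\|g\|_\lambda^2 .
\end{equation}
\end{lemma}
\begin{proof}
Given the labels, the linear functionals $D_j=\frac2M(\hat\theta_j-\theta_j)$ are independent and centred. Since $\sum_j\E[f^2\mid J=j]\le aM\|f\|^2$, we have $\sum_j\E D_j(f)^2\le C\|f\|^2/n$. The first bound follows by Cauchy--Schwarz. Summing over an orthonormal basis gives $\sum_j\E\|D_j\|_*^2\le CN(\lambda)/n$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_\lambda$. Symmetrization and contraction~\cite{lt}, with independent signs $\varepsilon_j$, yield
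\[
\E\Delta_\lambda\le\sup_{\|g\|_\lambda\le1}\E\Delta(g)+2\,\E\Big\|\sum_j\varepsilon_jD_j\Big\|_*\le C\sqrt{M/n}+C\sqrt{N(\lambda)/n}.
\]

Write $\Delta_\lambda$ as a supremum, over $g$ and over $M$ signs, of sums over the sample points. Then~\eqref{eq:tal} applies with $\sigma^2=C/n$ and $U=C\sqrt{N^+}/n$. It applies with the same parameters to $\|\xi\|_*$, whose mean is at most $C\sqrt{N/n}$. Taking $u=\min\{N^+,\sqrt n\}$ proves the first part of~\eqref{eq:good}.

For the second part, the operator $\psi(z)\otimes\psi(z)$ has norm at most $N^+$, and its mean has norm at most $1$ and trace $N$. By the operator Bernstein inequality~\cite{minsker}, its sample mean deviates by more than $1/4$ with probability at most $CN^+e^{-cn/N^+}\le1/n$.
\end{proof}

The next lemma is the main step. It prescribes all $M$ empirical cell means at once. The correction has zero population mean in every cell and acts only through sampling noise, which is why no constraint qualification is needed.

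\begin{lemma}\label{le:rep}
Let $\lambda$ be admissible and fix $\vartheta\in\R^M$. Put
\[
\omega=\max_j|\vartheta_j-\theta_j(f^\circ)|,\qquad T=MR^2+n\omega^2,\qquad \beta_j=\sqrt{n_j}\,(\vartheta_j-\hat\theta_j(f^\circ)).
\]
Then $\E|\beta|^2\le T$. Outside an event of probability $CBM/N^-+C/n$, there is $h\in\Hh$ with
\[
\hat\theta(f^\circ+h)=\vartheta,\qquad \E[(y-f^\circ(z))h(z)]=0,\qquad \|h\|_\lambda^2\le72\,(|\beta|^2+T)/N^-.
\]
Here $h$ is held fixed in the expectation.
\end{lemma}
\begin{proof}
Condition on the labels. Then $\E\beta_j^2\le R^2+n_j\omega^2$, which gives $\E|\beta|^2\le T$. Assume from now on that the labels are balanced, and number the cells $1,\dots,M$. All norms and projections refer to $\|\cdot\|_\lambda$. Let
\[
\mu_j=\E[\psi(z)\mid J=j],\qquad X_j=n_j^{-1/2}\sum_{i:J_i=j}(\psi(z_i)-\mu_j).
\]
The pairs $(X_j,\beta_j)$ are independent, and $\E\langle X_j,g\rangle_\lambda^2\le B\|g\|_\lambda^2$ for each fixed $g$. Let $V_0$ be spanned by $\mu_1,\dots,\mu_M$ and $\E[(y-f^\circ(z))\psi(z)]$. Let $P_j$ be the projection onto the orthogonal complement of $V_0+\operatorname{span}(X_1,\dots,X_{j-1})$, and set $Y_j=P_jX_j$.

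We first show that $Y_j$ is long. Condition also on the points of the earlier cells. The projection $P_j$ removes at most $2M$ dimensions and annihilates $\mu_j$, so
\[
\E\|Y_j\|_\lambda^2=\E[\|P_j\psi(z)\|_\lambda^2\mid J=j]\ge N^--2MB\ge N^-/2 .
\]
Apply~\eqref{eq:tal} to $\|Y_j\|_\lambda$ with $\sigma^2=B$ and $U=2\sqrt{N^+/n_j}$. By~\eqref{eq:adm}, we have $\sigma^2\le N^-/C_0$ and $U\le C\sqrt{N^-}/(C_0\log n)$. The integrated form gives $\E\|Y_j\|_\lambda\ge0.4\sqrt{N^-}$. Now take $u=\min\{N^-/(CB),2\log n\}$ with $C$ large. We obtain $\|Y_j\|_\lambda^2\ge N^-/36$, except with probability $CB/N^-+2/n^2$. Call step $j$ \emph{successful} if this inequality holds.

Set $h_0=0$. At an unsuccessful step set $h_j=h_{j-1}$, and at a successful step set
\[
h_j=h_{j-1}+\big(\beta_j-\langle X_j,h_{j-1}\rangle_\lambda\big)\,Y_j/\|Y_j\|_\lambda^2 .
\]
If all steps succeed, then $h=h_M$ is orthogonal to $V_0$ and $\langle X_j,h\rangle_\lambda=\beta_j$ for every $j$. These facts give the two required identities.

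Since $Y_j$ is orthogonal to $h_{j-1}$, in either case
\begin{equation}\label{eq:rec}
\|h_j\|_\lambda^2\le\|h_{j-1}\|_\lambda^2+\frac{72}{N^-}\big(\beta_j^2+\langle X_j,h_{j-1}\rangle_\lambda^2\big).
\end{equation}
The vector $h_{j-1}$ is independent of $X_j$. Taking expectations and iterating gives
\[
\E\|h_j\|_\lambda^2\le\frac{72}{N^-}\Big(1+\frac{72B}{N^-}\Big)^MT\le \frac{CT}{N^-}.
\]
Thus $S=\sum_j\langle X_j,h_{j-1}\rangle_\lambda^2$ has mean at most $CTBM/N^-$, and $S\le T$ except with probability $CBM/N^-$. Summing~\eqref{eq:rec} completes the proof.
\end{proof}

\subsection{Statistical Analysis}\label{s:stat}
The following inequality is used for both upper and lower bounds. The model $f^\circ$ need not be fair.

\begin{proposition}\label{pr:basic}
Let $f^\circ,\vartheta,\omega$ be as in Lemma~\ref{le:rep}, with $[\vartheta]\le\epsilon$, and let $\lambda$ be admissible. With probability at least $1-\delta$, the bounds~\eqref{eq:good} hold, $\|\hat f_\lambda\|_\lambda^2\le4/3$, and
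\begin{equation}\label{eq:basic}
L(\hat f_\lambda)-L(f^\circ)+\tfrac14\|\hat f_\lambda-f^\circ\|_\lambda^2\le C\Big(\frac{M+n\omega^2}{N^-}+\frac{N^+}n\Big).
\end{equation}
If $(\kappa,\nu)$ is regular, all of this holds simultaneously for every $\lambda\in I$, with $N(\lambda)$ in place of $N^\pm$.
\end{proposition}
\begin{proof}
Work on the events of Lemmas~\ref{le:dev} and~\ref{le:rep}, and on the event $|\beta|^2\le CT$ given by Markov's inequality. Let $F$ be the objective in~\eqref{eq:est}. Its quadratic part is $|g|_\lambda^2=\hat\E g^2+\lambda\|g\|_\Hh^2$, with inner product $(\cdot,\cdot)_\lambda$. By~\eqref{eq:good}, it lies between $\frac34\|g\|_\lambda^2$ and $\frac54\|g\|_\lambda^2$. Since the feasible set is convex, every feasible $f$ satisfies
\[
F(\hat f_\lambda)+|\hat f_\lambda-f|_\lambda^2\le F(f).
\]
The choice $f=0$ gives $|\hat f_\lambda|_\lambda^2\le1$.

Now choose $f=f^\circ+h$ and write $g=\hat f_\lambda-f^\circ$. Expand both sides around $f^\circ$, using $\E[(y-f^\circ)h]=0$ and $L(\hat f_\lambda)-L(f^\circ)=\|g\|^2-2\E[(y-f^\circ)g]$. This gives
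\[
L(\hat f_\lambda)-L(f^\circ)+2|g|_\lambda^2-\|g\|^2\le2(g,h)_\lambda+2\xi(g-h)-2\lambda\langle f^\circ,g-h\rangle_\Hh .
\]
On the left, $2|g|_\lambda^2-\|g\|^2\ge\frac12\|g\|_\lambda^2$. By Young's inequality, the right side is at most
\[
\tfrac14\|g\|_\lambda^2+C\big(\|h\|_\lambda^2+N^+/n+\lambda R^2\big).
\]
Since $\lambda\le1/N^-$, we obtain~\eqref{eq:basic}.

In the regular case, apply the two lemmas at the parameters with $N(\lambda)=N_{\min},2N_{\min},4N_{\min},\dots$ in $I$, and at the one with $N(\lambda)=N_{\max}$. The failure probabilities sum to at most $C/C_0+C(\log n)/n$. The event $|\beta|^2\le CT$ does not depend on $\lambda$. Any $\lambda\in I$ lies between two consecutive chosen parameters $\lambda'\le\lambda\le\lambda''$. As $\|\cdot\|_{\lambda'}\le\|\cdot\|_\lambda\le\|\cdot\|_{\lambda''}$, we may use~\eqref{eq:good} from $\lambda'$ and the correction $h$ from $\lambda''$, at the cost of a constant factor.
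\end{proof}

\begin{theorem}\label{th:upper}
For any kernel as in Section~\ref{s:set}, any $\epsilon\ge0$ and any admissible $\lambda$, with probability at least $1-\delta$,
\[
L(\hat f_\lambda)-L(f^*)\le C\Big(\frac M{N^-(\lambda)}+\frac{N^+(\lambda)}n\Big),\qquad
\Phi(\hat f_\lambda)\le\epsilon+C\sqrt{\frac{N^+(\lambda)}n}.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:basic} with $f^\circ=f^*$ and $\vartheta=\theta(f^*)$, so that $\omega=0$. For the second bound, use $\Phi(\hat f_\lambda)\le\epsilon+\Delta(\hat f_\lambda)$ and~\eqref{eq:good}.
\end{proof}

\begin{corollary}\label{co:cons}
Fix a grid whose cells have positive probability. Suppose that $\nu$ is atomless and $\Hh$ is dense in $L^2(\nu)$. If $\lambda_n\to0$ and $n\lambda_n/\log^2n\to\infty$, then
\[
\Phi(\hat f_{\lambda_n})\le\epsilon+o_P(1),\qquad L(\hat f_{\lambda_n})\le\inf\{L(f):f\in L^2(\nu),\ \Phi(f)\le\epsilon\}+o_P(1).
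\]
\end{corollary}
\begin{proof}
The map $\theta$ is continuous on $L^2(\nu)$ and has finite rank. Hence each $f\in L^2(\nu)$ is a limit of elements of $\Hh$ with the same cell means, and the infimum may be taken over $\Hh$. As $N^+\le1/\lambda$, it remains to show that $N^-(\lambda)\to\infty$ when $\lambda\to0$.

The law of $z$ in cell $j$ has a bounded density with respect to $\nu$, which is at least $1/2$ on a set of positive measure. For any $r$, choose $r$ orthonormal functions supported on this set, and approximate them closely by $f_1,\dots,f_r\in\Hh$. Then $\E[f_l^2\mid J=j]\ge1/4$. For small $\lambda$, their Gram matrix in $\langle\cdot,\cdot\rangle_\lambda$ has norm at most $2$, so $N_\lambda(z)\ge\frac12\sum_lf_l(z)^2$. Therefore $\E[N_\lambda(z)\mid J=j]\ge r/8$.
\end{proof}

\section{The Price of Exact Constraints}\label{s:low}
In this section $\epsilon=0$, and the kernel and the input law $\nu$ are given. Fix $\eta\in\Hh$ with $\E\eta(z)=0$, $\|\eta\|>0$ and $\|\eta\|_\Hh\le1/8$. Such a function exists whenever $\Hh$ has dimension at least two in $L^2(\nu)$.

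Let $y$ take the values $y_k=-1+(2k-1)/K$, one in each outcome bin, and put $v_K=K^{-1}\sum_ky_k^2\ge1/4$. Let $\chi_q$ equal $1$ for $\lfloor Q/2\rfloor$ groups, $-1$ for as many others, and $0$ for the remaining group if there is one. For $\tau\in[0,1]$, define the distribution $\mathcal P_\tau$ by $z\sim\nu$ and
\begin{equation}\label{eq:model}
\Pp(J=(k,q)\mid z)=\frac1M\Big(1+\frac{y_k\,\eta(z)}{v_K}\Big)\big(1+\tau\chi_q\eta(z)\big).
\end{equation}
Then~\eqref{eq:aB} holds with $a=3$ and $B=4$. Also $\E[y\mid z]=\eta(z)$, so $L(f)-L(\eta)=\|f-\eta\|^2$. Let $\E_k$ denote expectation given $y=y_k$. The corresponding law of $z$ has density in $[1/2,3/2]$ with respect to $\nu$, whence $\operatorname{Var}_k(\eta)\ge\|\eta\|^2/2$.

Under $\mathcal P_0$ the group is independent of $(z,y)$, so \emph{every model is fair}, including the regression function $\eta$. If $n\ge CM\log n$, then with probability at least $1-1/n$,
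\begin{equation}\label{eq:counts}
n/(2M)\le n_j\le2n/M\qquad\text{for all }j.
\end{equation}

\subsection{Excess Risk}
Our first bound applies to every model that is exactly fair on the sample, however it was obtained.

\begin{proposition}\label{pr:rough}
Let $n\ge CM\log n$ and fix $\lambda>0$. Under $\mathcal P_0$, with probability at least $1-\delta$, every $f\in\Hh$ with $\hat\Phi(f)=0$ satisfies
\begin{equation}\label{eq:rough}
\|f-\eta\|_\lambda^2\ge\frac{cM}{n\Delta_\lambda^2}\ge\frac{c'M}{M+N(\lambda)}.
\end{equation}
The first inequality holds for all $\lambda$ simultaneously. If $\Hh$ has finite dimension $d$, then with the same probability every such $f$ has excess risk at least $cM/(M+d)$. For any kernel, with the same probability, every such $f$ with $\|f\|_\Hh\le R$ has excess risk bounded below by a positive constant independent of $n$ and $M$.
\end{proposition}
\begin{proof}
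Condition on labels satisfying~\eqref{eq:counts}. For $p\ne q$, the means $\hat\theta_{k,p}(\eta)$ and $\hat\theta_{k,q}(\eta)$ are independent. The Berry--Esseen theorem, applied to the first of them, gives
\[
\Pp\Big(|\hat\theta_{k,p}(\eta)-\hat\theta_{k,q}(\eta)|\le t\sqrt{M/n}\Big)\le C\big(t+\sqrt{M/n}\big).
\]
Choose $t$ to be a small constant. By Markov's inequality, with the required probability at least half of these differences exceed $t\sqrt{M/n}$. Then $\hat\Phi(\eta)\ge\frac t4\sqrt{M/n}$.

If $\hat\Phi(f)=0$, then, because $\Phi$ vanishes identically,
\[
\hat\Phi(\eta)=\hat\Phi(\eta-f)\le\Delta_\lambda\|f-\eta\|_\lambda .
\]
This proves the first inequality. The second follows from~\eqref{eq:mean} and Markov's inequality.

In dimension $d$ we have $N(\lambda)\le d$. We let $\lambda\downarrow0$, using monotone convergence for $\E\Delta_\lambda$. For the last claim, note that $\lambda N(\lambda)\to0$ as $\lambda\to0$, by dominated convergence. So there is a fixed $\lambda$ for which $\lambda(R+1)^2$ is at most half of $c'/(1+N(\lambda))$, and~\eqref{eq:rough} gives the claim.
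\end{proof}

Thus the exact constraint is inconsistent for the linear kernel and on every fixed ball. In Corollary~\ref{co:cons}, the norm of the estimator must in general diverge even when the target has small norm. We now obtain the sharp rate.

\begin{theorem}\label{th:risk}
Let $(\kappa,\nu)$ be regular. Fix a finite set $\Lambda\subset(0,\infty)$, and let $n\ge CM\log^4(n|\Lambda|)$. Under $\mathcal P_0$, with probability at least $1-\delta$, every $\lambda\in\Lambda$ satisfies
\[
L(\hat f_\lambda)-L(\eta)\ \ge\ c\left(\min\Big\{1,\frac M{N(\lambda)}\Big\}+\min\Big\{\frac{N(\lambda)}n,\frac1{\log^2n}\Big\}\right).
\]
In particular, every rule that selects $\lambda$ from $\Lambda$, using any data, has excess risk at least $c\sqrt{M/n}$.
\end{theorem}
\begin{proof}
Write $N=N(\lambda)$. It suffices to prove the bound with the first term when $N\le\sqrt{Mn}$, and with the second term otherwise. We work on the event~\eqref{eq:counts}, on the event of Proposition~\ref{pr:rough}, and on the uniform event of Proposition~\ref{pr:basic} with $f^\circ=\eta$ and $\omega=0$.

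\emph{Case 1: $N\le\sqrt{Mn}$.} Let $\lambda_0$ satisfy $N(\lambda_0)=N_{\min}$, and put $\bar\lambda=\min\{\lambda,\lambda_0\}$ and $\bar N=N(\bar\lambda)$. We claim that
\[
\bar\lambda\,\|\hat f_\lambda-\eta\|_\Hh^2\le CM/\bar N .
\]
For $\lambda\le\lambda_0$ this follows from~\eqref{eq:basic}, since $N/n\le M/N$. For $\lambda>\lambda_0$ it follows from $\lambda\|\hat f_\lambda\|_\Hh^2\le\hat L(0)\le1$ and $\bar N=N_{\min}\le CM$.

Let $t\in(0,1)$ be a small constant. By regularity and the assumption on $n$, we have $t\bar\lambda\in I$. Combining~\eqref{eq:good} with the first inequality in~\eqref{eq:rough}, both at $t\bar\lambda$, gives
\[
\|\hat f_\lambda-\eta\|^2\ge\frac{cM}{N(t\bar\lambda)}-t\bar\lambda\|\hat f_\lambda-\eta\|_\Hh^2\ge\Big(\frac{c\,t^\gamma}b-Ct\Big)\frac M{\bar N}.
\]
Here $c$ and $C$ do not depend on $t$. Since $\gamma<1$, a small $t$ proves the bound.

\emph{Case 2: $N>\sqrt{Mn}$.} Let $\lambda'\ge\lambda$ satisfy $N'=N(\lambda')=\min\{N,N_{\max}\}$. Then $\lambda'\in I$ and $N'\ge\sqrt{Mn}$. We prove $\|\hat f_\lambda-\eta\|^2\ge cN'/n$ in three steps.

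\emph{Step 1: the estimator is a ridge fit to modified labels.} Let $\hat\Sigma=\hat\E[\kappa_z\otimes\kappa_z]$, and define $W:\R^n\to L^2(\nu)$ by
\[
Wx=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_ix_i\kappa_{z_i}.
\]
This map depends only on the inputs. Let $\mathbf y$ be the vector of outcomes. By Lagrange multipliers, $\hat f_\lambda=W(\mathbf y-\mathbf v)$, where $\mathbf v$ is constant on cells and sums to zero on each outcome bin. Write $(\mathbf y-\mathbf v)_i=\alpha_{J_i}$ with $\alpha\in\R^M$, and let $\bar\alpha$ be the average of the entries of $\alpha$.

The vector $\mathbf v$ is orthogonal to $\mathbf y$ and to the constant vector $\mathbf 1$. So the empirical variance of $\mathbf y-\mathbf v$ is at least that of $\mathbf y$, which is at least $1/8$ by~\eqref{eq:counts}. Using~\eqref{eq:counts} once more,
\begin{equation}\label{eq:alpha}
M^{-1}|\alpha-\bar\alpha\mathbf 1|^2\ge1/16 .
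\end{equation}

\emph{Step 2: $W$ has many large singular values.} For a small constant $t$ and any $\ell\le1$,
\[
\sum_{\sigma_l<t\ell}\frac{\sigma_l}{\sigma_l+\ell}\le2tN(t\ell)\le2bt^{1-\gamma}N(\ell)\le\tfrac12N(\ell).
\]
Take $\ell=\lambda'/t$, which is at most $1$ because $\lambda'\le1/N'$. It follows that at least $N(\ell)/2\ge cN'$ eigenvalues of $\Sigma$ are at least $\lambda'$. By~\eqref{eq:good} at $\lambda'$, as many eigenvalues of $\hat\Sigma$ are at least $\lambda'/2$.

For $f$ in the span of the corresponding eigenfunctions, $\lambda'\|f\|_\Hh^2\le2\hat\E f^2$, and~\eqref{eq:good} gives $\|f\|^2\ge\frac25\hat\E f^2$. If $x$ is in the span of the corresponding eigenvectors of the Gram matrix, then $Wx$ is such a function, and $\hat\E(Wx)^2\ge|x|^2/(9n)$ because $\lambda\le\lambda'$. Thus $W$ has at least $cN'$ singular values exceeding $c/\sqrt n$.

Let $E_0$ be the span of their right singular vectors. Choose $x_0\in E_0$ so that $Wx_0$ is the projection of $\eta$ onto $WE_0$. Let $P$ be the orthogonal projection onto the vectors in $E_0$ that are orthogonal to $x_0$, to $\mathbf 1$ and to $(\eta(z_i))_{i\le n}$. It depends only on the inputs and has rank $r\ge cN'$. The singular value decomposition gives
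\begin{equation}\label{eq:sv}
\|\hat f_\lambda-\eta\|^2\ge\frac cn\,|P(\mathbf y-\mathbf v)|^2 .
\end{equation}

\emph{Step 3: no choice of $\mathbf v$ cancels the noise.} Condition on the inputs only. The labels are independent, with probabilities in $[\frac1{2M},\frac3{2M}]$. Let $e_j$ be the standard basis of $\R^M$, and let $Z$ be the $n\times M$ matrix with rows
\[
\zeta_i=\sqrt M\,(e_{J_i}-\E[e_{J_i}\mid z_i]).
\]
These are independent and centred, with $|\zeta_i|^2\le2M$. Their covariances $\Gamma_i$ satisfy $\Gamma_i\preceq\frac32\mathrm{Id}$, and $\Gamma_i\succeq\frac12\mathrm{Id}$ on $\mathbf 1^\perp$. By~\eqref{eq:model}, $\E[e_{J_i}\mid z_i]$ is affine in $\eta(z_i)$. Hence $P(\mathbf y-\mathbf v)=PZ\alpha/\sqrt M$, and also $Z\mathbf 1=0$.

Put $D=\|Z^\top PZ-\sum_iP_{ii}\Gamma_i\|_{\rm op}$. If $D\le r/4$, then~\eqref{eq:alpha} gives
\[
|P(\mathbf y-\mathbf v)|^2\ge\frac r{4M}|\alpha-\bar\alpha\mathbf 1|^2\ge\frac r{64},
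\]
and~\eqref{eq:sv} finishes the proof. It remains to bound $D$.

Let $u=2\log(n|\Lambda|)$, and let $\|\cdot\|_{L^u}$ denote the $L^u$ norm of the operator norm. We use the matrix Bernstein inequality~\cite{tropp} in integrated form. A sum of independent centred $M\times M$ matrices, with norms at most $U$ and matrix variance at most $\sigma^2$, has $L^u$ norm at most $C(\sigma\sqrt u+Uu)$ when $u\ge\log(2M)$. For the diagonal part this gives
\[
\Big\|\sum_iP_{ii}(\zeta_i\zeta_i^\top-\Gamma_i)\Big\|_{L^u}\le C(\sqrt{Mru}+Mu).
\]
For the off-diagonal part, let $Z'$ be an independent copy of $Z$. Decoupling (\cite[Theorem~6.1.1]{vershynin}, whose proof by Jensen's inequality applies unchanged to matrices) gives
\[
\Big\|\sum_{i\ne l}P_{il}\zeta_i\zeta_l^\top\Big\|_{L^u}\le4\,\|Z^\top PZ'\|_{L^u}.
\]
Given $Z'$, we have $Z^\top PZ'=\sum_i\zeta_iw_i^\top$, where $w_i$ are the rows of $PZ'$. Put $w=\|PZ'\|_{\rm op}$. Since $\sum_i|w_i|^2\le Mw^2$, we may take $U=\sigma=\sqrt{2M}\,w$. Moreover $w^2\le\frac32r+D'$, where $D'$ is a copy of $D$. Altogether,
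\[
\|D\|_{L^u}\le Cu\sqrt{M(r+\|D\|_{L^u})}+CMu,\qquad\text{so}\qquad \|D\|_{L^u}\le C(u\sqrt{Mr}+u^2M).
\]
As $r\ge c\sqrt{Mn}$ and $n\ge CMu^4$, this is at most $r/(4e)$. Therefore $\Pp(D>r/4)\le e^{-u}$, and we take a union bound over $\Lambda$.
\end{proof}

\subsection{Unfairness}
A disparity of size $\sqrt{N/n}$ is cheaper to hide from the sample than to remove. The proof below makes this precise by applying the upper bound with an unfair comparator.

\begin{theorem}\label{th:fair}
Let $(\kappa,\nu)$ be regular and let $\lambda\in I$. There is $\tau\in[0,1]$ such that under $\mathcal P_\tau$, with probability at least $1-\delta$,
\[
\hat\Phi(\hat f_\lambda)=0\qquad\text{and}\qquad\Phi(\hat f_\lambda)\ge c\sqrt{N(\lambda)/n}.
\]
\end{theorem}
\begin{proof}
From~\eqref{eq:model},
\begin{equation}\label{eq:cov}
\theta_{k,q}(f)=\E_kf+\frac{\tau\chi_q\operatorname{Cov}_k(f,\eta)}{1+\tau\chi_q\E_k\eta}.
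\end{equation}
Apply Proposition~\ref{pr:basic} with $f^\circ=\eta$ and $\vartheta_{k,q}=\E_k\eta$, so that $[\vartheta]=0$ and $\omega\le\tau$. With $\tau=c_1\sqrt{N/n}$ it gives
\[
\|\hat f_\lambda-\eta\|^2\le C(M/N+c_1^2+N/n)\le\|\eta\|^2/36,
\]
provided that $c_1$ is small and $C_0$ is large. Hence, for every $k$,
\[
\operatorname{Cov}_k(\hat f_\lambda,\eta)\ge\tfrac12\|\eta\|^2-\tfrac32\|\hat f_\lambda-\eta\|\,\|\eta\|\ge\tfrac14\|\eta\|^2 .
\]
By~\eqref{eq:cov}, the cell means of two groups with $\chi_p\chi_q=-1$ differ by at least $\tau\|\eta\|^2/2$. There are at least $2Q^2/9$ such ordered pairs, so $\Phi(\hat f_\lambda)\ge\tau\|\eta\|^2/9$.
\end{proof}

\section{Choosing the Regularization Parameter}\label{s:tune}
In this section $(\kappa,\nu)$ is regular. We first consider parameters that are fixed before the sample is drawn, and then a validation rule.

\subsection{Tuning in Advance}
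\begin{corollary}\label{co:cube}
Let $\epsilon=0$ and $n\ge CM\log^6n$.
\begin{enumerate}
\item[(i)] If $n\ge CB^3M$ and $N(\lambda)=M^{2/3}n^{1/3}$, then with probability at least $1-\delta$,
\[
\max\{L(\hat f_\lambda)-L(f^*),\ \Phi(\hat f_\lambda)\}\le C(M/n)^{1/3}.
\]
\item[(ii)] For every $\lambda>0$ there are a distribution $\mathcal P_\tau$ and a fair comparator $f^*$ in the unit ball such that this maximum is at least $c(M/n)^{1/3}$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{th:upper}. For (ii), if $N\le M^{2/3}n^{1/3}$ or $N>N_{\max}$, apply Theorem~\ref{th:risk} with $f^*=\eta$, noting that $1/\log^2n\ge(M/n)^{1/3}$. In the remaining case $\lambda\in I$, and we apply Theorem~\ref{th:fair} with $f^*=0$.
\end{proof}

\begin{remark}
The usual choices of $\lambda$ can be much worse. For the Sobolev space of Remark~\ref{re:ex}, ridge regression with $\lambda=n^{-2m/(2m+d)}$ has excess risk $O(n^{-2m/(2m+d)})$. With the exact constraint and a fixed grid, the excess risk under $\mathcal P_0$ has order
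\[
M\,n^{-d/(2m+d)},
\]
which gets worse as the smoothness $m$ grows. For the Gaussian kernel on $\mathbb S^d$ and any $\lambda\ge n^{-A}$, it is at least a constant (depending on $A$) times $\min\{1,M/\log^dn\}$. In~\cite{odp}, the error with $\hat\epsilon=0$ rises markedly from $K=10$ to $K=20$. Our results show that a finer grid can raise the error even when there is no unfairness to remove. They do not determine how much of that observation is due to this effect.
\end{remark}

\subsection{Tuning by Fairness Validation}
Let $\lambda_0$ satisfy $N(\lambda_0)=N_{\min}$ and put $\lambda_i=2^{-i}\lambda_0$. Let $G$ be the first index with $N(\lambda_G)\ge\sqrt{Mn}$. Only these two endpoints use knowledge of $\nu$. Let $\hat\Phi'$ be the empirical unfairness on an independent sample of size $n$, and set
\[
\rho=C_1\sqrt{(M+\log G)/n}
\]
for a sufficiently large constant $C_1$. For $i=1,\dots,G$, check whether $\hat\Phi'(\hat f_{\lambda_i})\le\epsilon+\rho$. At the first failure, return $\hat f=\hat f_{\lambda_{i-1}}$. If no check fails, return $\hat f=\hat f_{\lambda_G}$. The risk is never validated, and the output satisfies the training constraint without slack.

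\begin{theorem}\label{th:val}
Let $\epsilon\ge0$ and $n\ge CM\max\{B^2,\log^4(nG)\}$. With probability at least $1-\delta$,
\[
L(\hat f)-L(f^*)\le C\sqrt{\frac Mn},\qquad\Phi(\hat f)\le\epsilon+C\sqrt{\frac{BM+\log G}n}.
\]
\end{theorem}
\begin{proof}
Since $N(\lambda/2)\le2N(\lambda)$, we have $N(\lambda_G)\le2\sqrt{Mn}$, and all candidates lie in $I$. Work on the uniform event of Proposition~\ref{pr:basic} with $f^\circ=f^*$ and $\omega=0$. By~\eqref{eq:mean}, we may also assume $\Delta(f^*)\le C\sqrt{M/n}$.

Each candidate has $L^2$ norm at most $C$ and supremum norm at most $C(Mn)^{1/4}$. Condition on the training sample and on balanced validation labels. Apply~\eqref{eq:mean} and~\eqref{eq:tal} to the validation sample, with $\sigma^2=C/n$, $U=C(Mn)^{1/4}/n$ and $u=\log(CG)$. As $Mu^2\le n$, a union bound gives
\[
|\hat\Phi'(\hat f_{\lambda_i})-\Phi(\hat f_{\lambda_i})|\le\rho/2\qquad\text{for all }i.
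\]
The output either passed its check or equals $\hat f_{\lambda_0}$. In the latter case~\eqref{eq:good} gives unfairness at most $\epsilon+C\sqrt{BM/n}$. This proves the fairness bound.

If no check fails, the risk bound follows from~\eqref{eq:basic}. Otherwise, write $\hat f=\hat f_\lambda$, $f'=\hat f_{\lambda/2}$ and $N=N(\lambda)\le\sqrt{Mn}$. Since $f'$ failed its check and $\hat\Phi(f')\le\epsilon$,
\[
\rho/2\le\Delta(f')\le\Delta(f^*)+\Delta(f'-f^*)\le C\sqrt{M/n}+C\sqrt{N/n}\,\|f'-f^*\|_{\lambda/2}.
\]
For large $C_1$ it follows that
\begin{equation}\label{eq:far}
\|f'-f^*\|_{\lambda/2}^2\ge c\,C_1^2M/N .
\end{equation}

The models $\hat f$ and $f'$ minimize their objectives over the same convex set. Adding their first-order conditions gives $2|f'-\hat f|_{\lambda/2}^2\le\lambda\langle\hat f,f'-\hat f\rangle_\Hh$, and hence $|f'-\hat f|_{\lambda/2}^2\le\frac\lambda2\|\hat f\|_\Hh^2$. With~\eqref{eq:good} and $\lambda\le1/N$, this yields
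\[
\|f'-f^*\|_{\lambda/2}^2\le C\big(\|\hat f-f^*\|_\lambda^2+1/N\big).
\]
By~\eqref{eq:far}, we get $\|\hat f-f^*\|_\lambda^2\ge(cC_1^2-C)M/N$. Substitute this in~\eqref{eq:basic} and use $N/n\le M/N$ to obtain
\[
L(\hat f)-L(f^*)\le\big(C-cC_1^2\big)M/N\le0 .\qedhere
\]
\end{proof}

The last step explains why checking fairness is enough. A model that is about to fail the check is far from $f^*$, and the estimator moves far from $f^*$ only when doing so lowers its risk.

\begin{remark}
For $\epsilon=0$, Theorem~\ref{th:risk} shows that the risk bound cannot be improved by any rule, on this or any other candidate set of polynomial size. For the kernels of Remark~\ref{re:ex}, $\log G$ is $O(\log\log n)$ in the Sobolev case and $O(\log n)$ in the Gaussian case. When $B$ is bounded and $M\ge\log G$, both errors are $O(\sqrt{M/n})$. This is the rate that~\cite{odp} obtains with slack.
\end{remark}

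\section{Conclusion and Future Work}\label{s:end}
Imposing the G-FERM constraint exactly on the sample has a cost even when the data are perfectly fair. For regular kernels this cost is of order $KQ/N$, and reducing it by enlarging the effective dimension $N$ allows unfairness of order $\sqrt{N/n}$ to go unnoticed. The two effects give a cube-root rate for parameters fixed in advance. Validating fairness restores a square-root rate.

Our results concern the square loss and the mean constraint used by the kernel estimator, not the probability constraint that it relaxes. The rate lower bounds are for this estimator and are not minimax bounds over all learners. It remains open to extend the analysis to the hinge loss, to allow cells of very different probabilities, and to decide whether the terms $B$ and $\log G$ in Theorem~\ref{th:val} are needed.

\end{document}
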